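# A Short Proof of the Early-Stopping Generalization Bound for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Zhang and Bian bounded the KL error of a diffusion model whose score is a width-$m$ random feature network, trained on $n$ samples by gradient flow for time $\tau$. We derive their bound by solving the flow explicitly and estimating two sample averages. Their paper normalizes the trained parameter in two different ways. In the first normalization we obtain the bound for all $m,n,\tau$. In the second we obtain it whenever $m\le n^{3/2}$ or $\tau\le\sqrt n$, and we show by example that it is false without some restriction. The same argument improves the early-stopping rate from $n^{-2/5}$ to $n^{-1/2}$.

## 1 Introduction

A score-based diffusion model [2] adds noise to data, fits the score of the noisy distribution, and uses the fitted score to turn noise back into data. The score is fitted on finitely many samples, so the quality of the output depends on when training stops.

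Li, Li, Zhang and Bian [1] quantified this dependence for random feature networks. Their main result, Theorem 1 of [1], states that with high probability, for $\tau\ge1$,

$$
D_{\rm KL}\big(p_0\,\|\,p_{0,\hat\theta(\tau)}\big)\le C\left\{\Big[\frac{\tau^4}{mn}+\frac{\tau^3}{m^2}+\frac1\tau\Big]+\Big[\frac1m+\bar{\tilde{\mathcal L}}(\bar\theta^*)+\tilde{\mathcal L}(\theta^*)\Big]+D_{\rm KL}(p_T\|\pi)\right\}.\tag{1}
$$

The two loss terms are the approximation errors at infinite and finite width. The factor $C$ contains $d\log(d+1)$, logarithms of the failure probability, and the assumed bounds on the model.

There are two reasons to revisit this result.

- **Length.** The original proof compares three gradient flows: empirical, population and infinite-width. It uses Lyapunov functions, truncation, McDiarmid's inequality and the Rademacher complexity of a product class.
- **Normalization.** It treats the trained parameter sometimes as the output matrix $A$ and sometimes as $A/\sqrt m$. The range in which (1) is true depends on this choice.

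Our results are the following.

- We give a proof with one flow and three short lemmas, valid in both normalizations. For the parameter $A$ it yields (1) for all $m,n$ and $\tau\ge1$.
- For the parameter $A/\sqrt m$ it yields (1) with $m$ replaced by $\min\{m,n^{3/2}\}$ in the first term. This covers the regime $m\asymp n$ in which [1] applies the bound, and there it gives the better rate $n^{-1/2}$.
- For the parameter $A/\sqrt m$ we do not obtain (1) unchanged at all widths. A counterexample shows that this statement is false.

Section 2 credits the ingredients. Section 3 gives the setting and the theorems, and Appendix A contains the complete proofs.

## 2 Related Work

- **Training dynamics of diffusion models.** Yang [4, §6.4] gave an informal $n^{-1/6}$ estimate by comparing empirical and population flows. The analysis of [1] follows this approach and is taken up in [5]. We know of no shorter proof of (1). Han, Razaviyayn and Xu [6] treat early stopping for networks in the tangent kernel regime, using truncation and localized Rademacher complexities. Dupuis et al. [7] obtain $n^{-1/2}$ bounds of another kind, in terms of data- and algorithm-dependent quantities.
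- **Early stopping for least squares.** Our central step is borrowed from this subject. Gradient descent acts as a spectral filter of the empirical covariance, which concentrates in Hilbert–Schmidt norm. See Yao, Rosasco and Caponnetto [8] and especially Bauer, Pereverzev and Rosasco [9]. The continuous-time form is studied in [10].
- **Score matching.** The bound on the KL divergence by the score error is due to Song, Durkan, Murray and Ermon [3]. We reprove it under our hypotheses. The denoising identity is Vincent's [11]. To handle the singular labels near $t=0$, we subtract the features of the noiseless input. This is the control variate of Wang et al. [12], used here only in the analysis.

Our contribution is to show that these tools suffice for (1), and to identify where (1) fails.

## 3 Formulation and Results

### 3.1 Problem Formulation

Unmarked norms are Euclidean for vectors and Frobenius for matrices.

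**Forward perturbation.** As in the proofs of [1], the forward process is linear:
$$
dx=f(t)x\,dt+g(t)\,dW_t,\qquad x(0)\sim p_0,\qquad 0\le t\le T,
$$
with $x\in\mathbb R^d$ and $f,g$ continuous. Put $r_t=\exp\int_0^tf$ and $\sigma_t^2=r_t^2\int_0^tg^2/r^2$, and assume $\sigma_t>0$ for $t>0$. The marginal $p_t$ is the law of
$$
x(t)=r_tx(0)+\sigma_tz,\qquad z\sim\mathcal N(0,I_d).
$$
In the losses below, $t\sim\mathcal U(0,T)$, $x(0)$ and $z$ are independent. The denoising label is $y=-z/\sigma_t$. Differentiating the Gaussian convolution gives
$$
\mathbb E[y\mid t,x(t)]=\nabla\log p_t(x(t)).\tag{2}
$$

**Score networks.** The network is
$$
s_{t,\theta}(x)=\frac1m\sum_{j=1}^ma_j\,\mathrm{ReLU}\big(w_j^\top x+u_j^\top e(t)\big),\qquad A=(a_1,\dots,a_m)\in\mathbb R^{d\times m}.
$$
The frozen pairs $(w_j,u_j)$ are drawn i.i.d. from a law $\rho_0$, independently of the data, and satisfy $\|w_j\|_1+\|u_j\|_1\le1$. We write
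$$
s_{t,\theta}(x)=\theta\,\phi(t,x),\qquad \phi_j(t,x)=\sqrt{\gamma/m}\;\mathrm{ReLU}\big(w_j^\top x+u_j^\top e(t)\big).
$$
The two normalizations in [1] correspond to two values of $\gamma$.

- **$\theta=A$, with $\gamma=1/m$.** Section 3.1 of [1] names $A$ as the trainable parameter. The growth rate $\sqrt{\tau/m}$ in its Lemma 5 belongs to this choice, and its final estimate of the term $I_1$ treats $\|A_0\|$ and $\|A_*\|$ as constants.
- **$\theta=A/\sqrt m$, with $\gamma=1$.** This is the choice in Lemma 4 of [1]. Here $\|\theta\|$ is what [1] calls the RKHS norm of the network.

**Reverse sampling.** Let $p_{0,\theta}$ be the law at time $0$ of the reverse-time equation
$$
dx=\big[f(t)x-g^2(t)s_{t,\theta}(x)\big]dt+g(t)\,d\bar W_t,\qquad x(T)\sim\pi.\tag{3}
$$
In [1] the model density is introduced by integrating $s_{t,\theta}$, which need not be a gradient. The proof there accesses the density only through the inequality of [3], which concerns (3).

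**Loss objectives.** For a weight $\lambda\ge0$, the population loss is
$$
\tilde{\mathcal L}(\theta;\lambda)=\mathbb E\big[\lambda(t)\,\|s_{t,\theta}(x(t))-\nabla\log p_t(x(t))\|^2\big].
$$
Its infinite-width analogue is $\bar{\tilde{\mathcal L}}$, with minimizer $\bar\theta^*$. The losses in (1) carry the weight $g^2$.

Abbreviate $\phi=\phi(t,x(t))$. Take $n$ independent copies $(t_i,x_i,z_i)$ of $(t,x(0),z)$, with corresponding values $\lambda_i,\phi_i,y_i$. The empirical loss is
$$
\hat{\mathcal L}_n(\theta)=\frac1n\sum_{i=1}^n\lambda_i\|\theta\phi_i-y_i\|^2 .
$$

**Training.** The parameter follows $\frac{d}{d\tau}\hat\theta(\tau)=-\nabla\hat{\mathcal L}_n(\hat\theta(\tau))$, with $\hat\theta(0)=\theta^0$.

### 3.2 Main Results

#### 3.2.1 Data-Independent Generalization Gap

We express the boundedness assumptions of [1] through one number $B\ge1$.

- **(H1)** $\|x\|_\infty\le B$ on the support of $p_0$, $\|e(t)\|_\infty\le B$, and $\lambda(t)\le B$.
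- **(H2)** $\|\theta^0\|,\|\theta^*\|\le B$, the loss $\tilde{\mathcal L}(\theta^0;\lambda)$ is finite, and $\tilde{\mathcal L}(\theta^*;\lambda)\le\min_\theta\tilde{\mathcal L}(\theta;\lambda)+Bd/m$.
- **(H3)** Either $\lambda(t)\le B\sigma_t$ for all $t$, or $\hat{\mathcal L}_n(\theta^0)\le B$.

The weight prescribed in [1] is proportional to $\sigma_t$, so it meets the first alternative in (H3). The second alternative, a bounded initial loss, allows any bounded weight. Under that alternative, our conclusions concern the samples on which it holds.

From now on, $\lesssim$ hides a polynomial in $B$ and $\log(1/\delta)$ whose coefficients depend only on $f,g,T$. It hides no dependence on $d,m,n,\tau$.

**Theorem 1.** *Assume (H1)–(H3) and let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, for all $\tau\ge1$,*
$$
D_{\rm KL}\big(p_0\|p_{0,\hat\theta(\tau)}\big)\le T\,R(\tau)+T\,\tilde{\mathcal L}(\theta^*;g^2)+D_{\rm KL}(p_T\|\pi),\tag{4}
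$$
*where $R(\tau)$ satisfies the following bounds.*

*(a) If $\theta=A$, then*
$$
R(\tau)\lesssim d\Big(\frac1m+\frac{\tau^2}{m^2}\Big).
$$

*(b) If $\theta=A/\sqrt m$ and $g^2\le B\lambda$, then*
$$
R(\tau)\lesssim d\Big(\frac1\tau+\frac1{\sqrt n}\Big)\Big(1+\frac{\tau^2}{n}+\frac{\tau^2}{m}\Big)\lesssim d\Big[\frac{\tau^4}{n\min\{m,n^{3/2}\}}+\frac{\tau^3}{m^2}+\frac1\tau+\frac1m\Big].\tag{5}
$$

*In particular, (1) always holds in case (a). In case (b) it holds whenever $m\le n^{3/2}$ or $\tau\le\sqrt n$.*

**Remark 1.** In [1], $\theta^*$ is defined as the population minimizer, but in the proof it is a Monte Carlo discretization of $\bar\theta^*$. The slack $Bd/m$ in (H2) admits both meanings. This is checked at the end of Appendix A.1.

**Remark 2.** The proof in [1] identifies the training weight with the weight in the KL bound, that is, it takes $\lambda=g^2$. The condition $g^2\le B\lambda$ in (b) is weaker. Appendix A.1 also gives a slower rate that holds without it.

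**Proof sketch.**

1. Girsanov's theorem reduces the KL divergence to a score error.
2. The empirical loss is a quadratic whose two coefficients are sample averages. Each is within $O(n^{-1/2})$ of its population value.
3. The flow is a linear equation. Its solution bounds $\hat\theta(\tau)-\theta^*$ in both the parameter norm and the empirical prediction norm. Step 2 converts these bounds into a population bound.

**Discussion on error bounds.**

- In case (b) with $m\asymp n$, stopping at $\tau=n^{2/5}$ recovers the rate $n^{-2/5}$ of [1]. Stopping at $\tau=\sqrt n$ gives $R\lesssim d/\sqrt n$, for every $m\ge n$.
- The term $\bar{\tilde{\mathcal L}}(\bar\theta^*)$, the factor $\log(d+1)$ and the differentiability of $p_0$ are not needed. We assume no bound on the trajectory.
- Case (b) is the informative one. In case (a), a bounded $\|A\|$ makes the network output of order $m^{-1/2}$, so the approximation term is not small at large width.

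#### 3.2.2 Failure at Large Width

As $m\to\infty$, the sample size disappears from the right side of (1). The next result shows that this cannot be correct when only the RKHS norms, or even the entries of $A$, are bounded.

**Theorem 2.** *There are a one-dimensional model with $\lambda=g^2=2\sigma_t$, absolute constants $c,C>0$, and for each $K\ge2$ a smooth target supported in $[-K-1,K+1]$, with the following property. For all $n\ge1$ and $m\ge18$, in either normalization, with probability at least $\frac12\,120^{-n}$:*

1. *The initial losses $\hat{\mathcal L}_n(\theta^0)$ and $\tilde{\mathcal L}(\theta^0)$ are at most $C$. So are the absolute values of the output weights, along the whole flow and at minimizers $\theta^*$ and $\bar\theta^*$.*
2. $\bar{\tilde{\mathcal L}}(\bar\theta^*)+\tilde{\mathcal L}(\theta^*)+D_{\rm KL}(p_T\|\pi)\le Ce^{-K^2/2}$.
3. $D_{\rm KL}(p_0\|p_{0,\hat\theta(\tau)})\ge c$ *for every $\tau\ge0$.*

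Fix $n$ and $\delta<\frac12120^{-n}$. Take $K$ large, then $\tau$ large, then $m$ large. The right side of (1) tends to zero, even if its constant grows polynomially with the support radius, while the left side stays above $c$. Hence case (b) needs a restriction on $(m,\tau)$. We do not claim that the threshold $n^{3/2}$ is optimal.

## 4 Conclusion

With frozen features, denoising score matching is linear least squares, and the bound of [1] follows from the explicit solution of the training flow. This route keeps the normalization visible, improves the early-stopping rate to $n^{-1/2}$, and shows that width cannot replace data indefinitely.

## Appendix A. Technical Results and Proofs

### A.1 Data-Independent Generalization Gap

We condition on the frozen weights.

**Lemma 1 (Sampling error; after [3]).** *For every $\theta$,*
$$
D_{\rm KL}(p_0\|p_{0,\theta})\le\tfrac T2\,\tilde{\mathcal L}(\theta;g^2)+D_{\rm KL}(p_T\|\pi).
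$$

*Proof.* We use Girsanov's theorem [14, §3.5] in the following form. Suppose two SDEs share the diffusion coefficient $g(t)$ and their drifts differ by $g(t)h(t,x)$. Suppose the drifts and $h$ are Lipschitz and of linear growth in $x$, uniformly in $t$. Then the KL divergence between the path laws is at most that between the initial laws plus $\frac12\int\mathbb E\|h\|^2dt$, with the expectation under the first law.

Fix $\varepsilon>0$. On $[\varepsilon,T]$, the reversed forward process starts from $p_T$ and solves the equation in (3) with $\nabla\log p_t$ in place of $s_{t,\theta}$ [13]. The Jacobian of $\nabla\log p_t$ is
$$
r_t^2\sigma_t^{-4}\operatorname{Cov}(x(0)\mid x(t)=x)-\sigma_t^{-2}I .
$$
By compact support and (2), this Jacobian and $\nabla\log p_t(0)$ are bounded on $[\varepsilon,T]$. So the theorem applies with $h=g\,(s_{t,\theta}-\nabla\log p_t)$.

By data processing, the divergence between the two marginals at time $\varepsilon$ is at most the claimed bound. As $\varepsilon\downarrow0$, these marginals converge weakly to $p_0$ and $p_{0,\theta}$, because paths are continuous. Joint lower semicontinuity of $D_{\rm KL}$ gives the result. ∎

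Define
$$
H=\mathbb E[\lambda\phi\phi^\top],\quad b=\mathbb E\big[\lambda\,\nabla\log p_t(x(t))\,\phi^\top\big],\quad \hat H=\frac1n\sum_i\lambda_i\phi_i\phi_i^\top,\quad \hat b=\frac1n\sum_i\lambda_iy_i\phi_i^\top .
$$
Expanding the squares in the two losses gives
$$
\nabla\tilde{\mathcal L}(\theta;\lambda)=2(\theta H-b),\qquad \nabla\hat{\mathcal L}_n(\theta)=2(\theta\hat H-\hat b).\tag{6}
$$

**Lemma 2 (Two sample averages).** *We have $\mathbb E\|\phi\|^2\lesssim\gamma$ and $\|H\|\lesssim\gamma$. Outside an event of probability at most $\delta$,*
$$
\|\hat H-H\|\lesssim\gamma/\sqrt n,\qquad \|\hat b-b\|\lesssim\sqrt{\gamma d/n}.
$$

*Proof.* Let $q=2+\log(1/\delta)$ and $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. By Markov's inequality, $\|X\|\le \mathrm e\,|X|_q$ except with probability $\mathrm e^{-q}\le\delta/4$. We use this at most four times.

For vectors $v_i$ in a Hilbert space and independent uniform signs $\epsilon_i$, Khintchine's inequality states that $|\sum_i\epsilon_iv_i|_q\le(q\sum_i\|v_i\|^2)^{1/2}$. With symmetrization and Minkowski's inequality it gives, for i.i.d. $\zeta_i$,
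$$
\Big|\frac1n\sum_i\zeta_i-\mathbb E\zeta_1\Big|_q\le\frac2n\Big|\sum_i\epsilon_i\zeta_i\Big|_q\le2\sqrt{q/n}\;|\zeta_1|_q\tag{7}
$$
(see [15, Chapters 4 and 6]).

Let $\phi^0=\phi(t,r_tx(0))$ and $G=\big(\frac1m\sum_j(w_j^\top z)^2\big)^{1/2}$. By (H1) and the Lipschitz property of ReLU,
$$
\|\phi^0\|\lesssim\sqrt\gamma,\qquad\|\phi-\phi^0\|\le\sqrt\gamma\,\sigma_tG.
$$
Each $w_j^\top z$ is a centered Gaussian of variance at most $1$. Minkowski's inequality therefore gives $|G|_{2q}\le\sqrt{2q}$, and likewise $|z|_{2q}\le\sqrt{2qd}$. Thus $|\phi|_{2q}^2\lesssim\gamma$, which bounds $\mathbb E\|\phi\|^2$ and $\|H\|$. Applying (7) to $\lambda\phi\phi^\top$ bounds $\hat H-H$.

Next split
$$
\hat b=\frac1n\sum_i\lambda_iy_i(\phi_i-\phi_i^0)^\top+\frac1n\sum_i\lambda_iy_i(\phi_i^0)^\top .
$$
The summands of the first average have norm at most $B\sqrt\gamma\,\|z_i\|G_i$. Their mean is $b$, by (2) and because $y$ is centered given $(t,x(0))$. By (7), this average differs from $b$ by $\lesssim\sqrt{\gamma d/n}$.

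For the second average, put $S=\frac1n\sum_i\lambda_i^2\|y_i\|^2$. Replacing each $z_i$ by $\epsilon_iz_i$ preserves the law of the sample and leaves $S$ and the $\phi_i^0$ unchanged. Khintchine's inequality in the signs therefore bounds this average by $\lesssim\sqrt{\gamma S/n}$.

It remains to show $S\lesssim d$. If $\lambda\le B\sigma_t$, then $|S|_q\le B^2|z|_{2q}^2\lesssim d$. If $\hat{\mathcal L}_n(\theta^0)\le B$, then
$$
S\le B\hat{\mathcal L}_n(0)\le2B\big(\hat{\mathcal L}_n(\theta^0)+\|\hat H\|\,\|\theta^0\|^2\big)\lesssim1.\qquad∎
$$

**Lemma 3 (The flow).** *Let $\Delta(\tau)=\hat\theta(\tau)-\theta^*$, $\xi=\nabla\hat{\mathcal L}_n(\theta^*)$ and $D=\|\Delta(0)\|+\tau\|\xi\|$. For every $\tau>0$,*
$$
\|\Delta(\tau)\|\le D,\qquad\|\Delta(\tau)\hat H^{1/2}\|\le D/\sqrt\tau.
$$

*Proof.* By (6), $\Delta'=-2\Delta\hat H-\xi$. Hence
$$
\Delta(\tau)=\Delta(0)\,\mathrm e^{-2\tau\hat H}-\tau\xi\int_0^1\mathrm e^{-2v\tau\hat H}\,dv .
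$$
Both bounds follow because every eigenvalue $h\ge0$ of $\hat H$ satisfies
$$
\mathrm e^{-2\tau h}\le\int_0^1\mathrm e^{-2v\tau h}\,dv\le\min\Big\{1,\frac1{\tau h}\Big\}\le\min\Big\{1,\frac1{\sqrt{\tau h}}\Big\}.\qquad∎
$$

**Proof of Theorem 1.** Work on the event of Lemma 2, which does not depend on $\tau$. Write $\Delta=\Delta(\tau)$ and set $R(\tau)=\mathbb E[g^2(t)\|\Delta\phi\|^2]$, with the training sample held fixed. Then $\tilde{\mathcal L}(\hat\theta(\tau);g^2)\le2R(\tau)+2\tilde{\mathcal L}(\theta^*;g^2)$, so Lemma 1 gives (4).

The loss $\tilde{\mathcal L}(\cdot;\lambda)$ is a nonnegative quadratic, so it has a minimizer $\theta^\dagger$. Its excess at $\theta^*$ is $\|(\theta^*-\theta^\dagger)H^{1/2}\|^2\le Bd/m$. By (6),
$$
\xi=2(\theta^*-\theta^\dagger)H+2\theta^*(\hat H-H)-2(\hat b-b).
$$
Lemma 2 and $\gamma\le1$ give $\|\xi\|^2\lesssim\gamma d\,(1/m+1/n)$. Therefore
$$
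D^2\lesssim d\Big(1+\frac{\gamma\tau^2}{n}+\frac{\gamma\tau^2}{m}\Big).
$$

(a) With $\gamma=1/m$, Lemmas 2 and 3 give
$$
R(\tau)\lesssim\|\Delta\|^2\,\mathbb E\|\phi\|^2\lesssim\frac{D^2}m\lesssim d\Big(\frac1m+\frac{\tau^2}{m^2}\Big).
$$
Since $\tau^2\le\tau^3$, this implies (1).

(b) With $\gamma=1$ and $g^2\le B\lambda$, the same lemmas give
$$
R(\tau)\le B\|\Delta H^{1/2}\|^2\le B\big(\|\Delta\hat H^{1/2}\|^2+\|H-\hat H\|\,\|\Delta\|^2\big)\lesssim\Big(\frac1\tau+\frac1{\sqrt n}\Big)D^2 .
$$
This is the first bound in (5). For the second, put $\kappa=\tau/\sqrt n$. The product of the two parentheses in (5) equals
$$
\frac{(1+\kappa)(1+\kappa^2)}\tau+\frac\tau m+\frac{\tau^2}{m\sqrt n}.
$$
The first term is at most $4(1+\kappa^5)/\tau=4/\tau+4\tau^4/n^{5/2}$. By the arithmetic–geometric mean inequality,
$$
\frac\tau m\le\frac1\tau+\frac{\tau^3}{m^2},\qquad\frac{\tau^2}{m\sqrt n}\le\frac1m+\frac{\tau^4}{mn}.
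$$
This proves (5). Finally, $\tau^4/n^{5/2}$ is at most $\tau^4/(mn)$ when $m\le n^{3/2}$, and at most $1/\tau$ when $\tau\le\sqrt n$. In both cases (1) follows. ∎

The next three paragraphs concern variants of the setting and are not used above.

**The Monte Carlo choice of $\theta^*$.** Suppose the infinite-width minimizer is $\bar s=\int a(w,u)\,\mathrm{ReLU}(w^\top x+u^\top e(t))\,d\rho_0$ with $\|a\|_\infty\le B$. Let $\theta^*$ have output weights $a_j=a(w_j,u_j)$.

Work in the Hilbert space with squared norm $\|\cdot\|_\lambda^2=\mathbb E[\lambda\|\cdot\|^2]$. By minimality, $\bar s-\nabla\log p_t$ is orthogonal to $\bar s$ and, in each coordinate, to $\rho_0$-almost every feature. So almost surely, for all $\theta$,
$$
\tilde{\mathcal L}(\theta;\lambda)=\|\bar s-\nabla\log p_t\|_\lambda^2+\|s_\theta-\bar s\|_\lambda^2 .
$$
The network $s_{\theta^*}$ is an average of $m$ i.i.d. terms with mean $\bar s$ and norm $\lesssim\sqrt d$. By (7), its excess loss is $\lesssim d/m$ with probability at least $1-\delta$. This is the last condition in (H2), after enlarging $B$ by a factor that $\lesssim$ absorbs.

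**Other empirical losses.** When $\lambda\le B\sigma_t$, the proof of Lemma 2 bounds $|\hat H-H|_q$ and $|\hat b-b|_q$. Conditional expectation does not increase these norms. Theorem 1 therefore also holds if the times or noises are integrated out. By (2), it holds as well if the labels are replaced by exact scores, as in the appendix of [1].

**Unrelated weights.** Suppose $\gamma=1$ and $\sigma_t/B\le\lambda\le B\sigma_t$, without assuming $g^2\le B\lambda$. Since $\int_0^tg^2\lesssim\sigma_t^2$, the integral of $g^2$ over $\{t:\sigma_t\le\varepsilon\}$ is $\lesssim\varepsilon^2$. Off this set, $g^2\lesssim\lambda/\varepsilon$. With $\nu=1/\tau+1/\sqrt n$, the estimates above give $R\lesssim(\varepsilon^2+\nu/\varepsilon)D^2$. Taking $\varepsilon=\nu^{1/3}$ gives $R\lesssim\nu^{2/3}D^2$, which is $\lesssim d\,n^{-1/3}$ at $\tau=\sqrt n$ and $m\ge n$. We do not obtain (1) in this case.

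### A.2 Failure at Large Width

**Proof of Theorem 2.** The example is built so that all training inputs are negative, and the network then learns nothing on the positive half-line.

*The model.* Take $d=1$, $\pi=\mathcal N(0,1)$, $f(t)=-\tanh t$ and $\lambda=g^2=2\tanh t$. Choose $T$ with $\int_0^Tg^2=1$. Then $\sigma_t=\tanh t$ and $r_t^2+\sigma_t^2=1$. Let $w_j=\pm1$ with equal probability, and let $u_j=0$, $e=0$ and $\theta^0=0$. Every network is a linear combination of $\mathrm{ReLU}(x)$ and $\mathrm{ReLU}(-x)$.

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $[-K,K]$ and to $0$ outside $[-K-1,K+1]$. Put $p_0=\chi\pi/Z$, where $Z$ is the normalizing constant. Then $1\ge Z\ge1-2\mathrm e^{-K^2/2}\ge\frac12$. Hence $p_0\le2\pi$ everywhere and $p_0\ge\pi$ on $[-2,2]$.

*The event.* Require that each sign occurs at least $m/3$ times among the $w_j$. By Chebyshev's inequality, this has probability at least $1-9/m\ge\frac12$. Require also that $t_i\ge T/2$ and $x_i,z_i\in[-2,-1]$ for all $i$. This independent event has probability at least $(\frac12\pi([-2,-1])^2)^n\ge120^{-n}$.

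On the intersection, every training input $r_{t_i}x_i+\sigma_{t_i}z_i$ is at most $-1$. The output weights with $w_j=1$ have zero gradient and remain zero. Thus
$$
s_{t,\hat\theta(\tau)}(x)=0\qquad\text{for all }x\ge0\text{ and }\tau\ge0.\tag{8}
$$

*Claim 2.* Entropy dissipation for the Ornstein–Uhlenbeck process [16, §5.2] gives
$$
D_{\rm KL}(p_T\|\pi)+\frac12\int_0^Tg^2(t)\,\mathbb E_{x\sim p_t}|\partial_x\log p_t(x)+x|^2dt=D_{\rm KL}(p_0\|\pi)\le\log\frac1Z\le4\mathrm e^{-K^2/2}.
$$
The function $-x$ is a network at both finite and infinite width. So this identity also bounds the two minimal losses.

*Claim 1.* The labels lie in $(0,M]$, where $M=2/\sigma_{T/2}$. This bounds $\hat{\mathcal L}_n(0)$. The preceding display and $\mathbb E\,x(t)^2\le2$ bound $\tilde{\mathcal L}(0)$.

The output weights with $w_j=-1$ remain equal to one another. The resulting coefficient of $\mathrm{ReLU}(-x)$ solves a scalar linear equation, and moves monotonically from $0$ towards its least-squares value. That value lies in $(0,M]$, since the inputs are at most $-1$. Hence $|a_j|\le3M$ along the flow.

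By symmetry and integration by parts, the best network at either width is $-\alpha x$, with $\alpha=\mathbb E\lambda/\mathbb E[\lambda\,x(t)^2]$. Since $\mathbb E\,x(0)^2\ge\int_{-2}^2x^2\,d\pi\ge\frac12$, we have $\alpha\le2$. This network has a representation with output weights of absolute value at most $6$.

*Claim 3.* Write the sampler (3) in increasing time, with $g$ evaluated at $T-t$:
$$
dY_t=g^2\big(\tfrac12Y_t+s_{\hat\theta(\tau)}(Y_t)\big)dt+dN_t,\qquad Y_0\sim\pi .
$$
Here $N$ is a time-changed Brownian motion of total variance $1$, independent of $Y_0$. Let $c_0=\mathbb P(\sup_t|N_t|\le1)>0$.

Suppose $\sup_t|N_t|\le1$ and $Y_0>\ell+1$, where $\ell>0$. By (8), the drift is nonnegative as long as $Y$ is positive, so $Y_t>\ell$ throughout. The integrated drift is then at least $\ell/2$, and $Y_T$ lies in $I=(3\ell/2,\infty)$. Therefore
$$
p_{0,\hat\theta(\tau)}(I)\ge c_0\,\pi\big((\ell+1,\infty)\big).
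$$
By the decay of Gaussian tails, we can fix an absolute constant $\ell$ for which the right side is at least $3\pi(I)$. Since $p_0(I)\le2\pi(I)$, Pinsker's inequality gives
$$
D_{\rm KL}\big(p_0\|p_{0,\hat\theta(\tau)}\big)\ge2\pi(I)^2=:c.\qquad∎
$$
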